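\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf Learning Time-Varying Causal Structures:\\ A Short Proof of Identifiability and Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a causal structure drifts over time, it can be estimated by minimizing a loss over nearby observations. Qi, Cai, Hu and Shen call this method DYNAMO and state that it identifies the structure and estimates it consistently. We give a short, self-contained proof. The passage to a stationary process rests on one inequality, which shows that the limiting approximation error is at most a fraction of itself. The analysis of the least squares loss, linear or nonlinear, comes down to Gibbs' inequality and the fact that a nonnegative affine function is constant. No approximation rates, dependence measures or derivatives appear. Consequently, the original smoothness assumption and the bandwidth condition $Th^7\to0$ can be removed, and the endpoints of the observation period are covered. The original statements leave an identification condition on the stationary model implicit. We show that they are false without it, and we verify it for the standard least squares models.
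\end{abstract}

\section{Introduction}

Causal relationships in a time series often change while the series is being observed. In a football match, for instance, the effect of a foul on the chance of scoring need not be the same in the first minute as in the last. To study such effects, \citet{qi}, henceforth QCHS, fit a directed acyclic graph (DAG) at each time by minimizing a kernel-weighted loss. Their main result, Theorem~2, says that this estimator is consistent. Its companion, Theorem~1, says that the time-varying graph is identifiable.

A proof faces two challenges. First, each observation follows a different mechanism, so local averages have to be related to a single stationary process. Second, under that process the true mechanism has to beat every competitor, including those with another causal order. We review how earlier work meets these challenges and then describe our route.

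{\it Literature on locally stationary processes:} The closest results are Theorem~5.2 of \citet{drw} and Theorem~3.1 of \citet{bdw}. The former builds on two H\"older bounds, one between stationary approximations at different times and one between these approximations and the data, and on an ergodic theorem for kernel averages. The latter uses coupling arguments, a H\"older parameter curve and a mechanism differentiable in the parameter. Both take identification by the stationary loss as a hypothesis. QCHS derive the two bounds, study a dependence measure and prove stochastic equicontinuity. They then invoke the asymptotic normality theorems of \citet{drw} and \citet{gao}, which is where second derivatives and the condition $Th^7\to0$ enter. For the stationary problem they refer to further papers.

{\it Literature on causal discovery:} Equal error variances make a DAG identifiable. See \citet{pb} and \citet{cdw} for linear models, and \citet{gda} for nonparametric ones. In the linear case, \citet[Theorem~7]{lb} show that the true DAG uniquely minimizes the squared loss. With unequal variances this loss can select a wrong graph \citep{lb,reisach}. The comparison of causal orders by Kullback--Leibler divergence appears in \citet{cam}. Our argument is also related to the removal of childless nodes in \citet{pb}, and to the observation of \citet{rolland} that under additive Gaussian noise the log-density is quadratic in such a node.

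{\it Our methodological contributions:} First, we compare the data with just one stationary process, and never estimate how fast they approach each other. The upper limit $D$ of their distance is finite and satisfies $D\le aD$ with $a<1$. This replaces both H\"older bounds. Second, a single argument treats the linear and nonlinear least squares losses, so no identifiability or consistency theorem is imported. The other tools are classical: the contraction construction of stationary solutions \citep[cf.][]{ws,dw}, approximation by $m$-dependent variables, and the covering argument of \citet{wald}. Absorbing an upper limit is also a familiar device for perturbed contractions. Our point is that nothing more is needed.

{\it Main findings:} With no identification condition, the estimator approaches the set of acyclic minimizers of the stationary risk. It is therefore consistent whenever the true parameter is the only such minimizer. Section~\ref{sec:examples} shows that this proviso cannot be dropped, Section~\ref{sec:method} states the results, and Appendix~\ref{sec:proofs} proves them.

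\section{Motivating Examples}\label{sec:examples}

In the text around their theorems, QCHS explain that identifiability and consistency are inherited from the stationary model. The displayed statements omit this condition, and read literally they are false. Consider
\[
x_t^{[1]}=\epsilon_t^{[1]},\qquad x_t^{[2]}=\tfrac12x_t^{[1]}+\epsilon_t^{[2]},
\]
where the error vectors are i.i.d.\ with independent centered coordinates. This model is unconfounded, acyclic, contractive and smooth.

\textbf{Identifiability can fail.} Take Gaussian errors with variances $1$ and $3/4$. Then $x_t$ is Gaussian with unit variances and correlation $1/2$. Exchanging the two coordinates reverses the edge and leaves the law of the process unchanged.

\textbf{Linear least squares can fail with unequal variances.} Take errors of any shape with variances $1$ and $1/2$. Every acyclic fit without the edge $x_t^{[2]}\to x_t^{[1]}$ has expected squared loss at least $3/2$. Predicting $x_t^{[1]}$ by $\frac23x_t^{[2]}$ and $x_t^{[2]}$ by $0$ gives $2/3+3/4<3/2$.

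\textbf{Nonlinear least squares can fail with non-Gaussian errors.} Take errors uniform on $\{-1,1\}$, so that the variances are equal. The true mechanism has expected squared loss $2$, while $x_t^{[1]}=-\sin(\pi x_t^{[2]})$. Predicting $x_t^{[1]}$ by $-\frac14\sin(\pi x_t^{[2]})$ and $x_t^{[2]}$ by $0$ gives $9/16+5/4<2$.

Both competing fits are smooth, acyclic and contractive. By Theorem~\ref{thm:cons} below, least squares is inconsistent in the last two examples as soon as the parameter space contains the competitor.

\section{Method}\label{sec:method}

\subsection{Model}

Let $x_t\in\R^d$, and put $Y_{t-1}=(x_{t-1},\dots,x_{t-L})$, $X_t=(x_t,Y_{t-1})$ and $\tau_t=t/T$. The data follow
\begin{equation}\label{eq:model}
x_t=f(X_t,\epsilon_t;\theta(\tau_t)),\qquad t=1,\dots,T,
\end{equation}
where $f$ is measurable and $\theta$ maps $[0,1]$ into a subset $\Theta$ of a Euclidean space. We suppress the dependence of $x_t$ on $T$. The graph at time $\tau$ records the entries of $X_t$ on which each coordinate of $f(\cdot\,;\theta(\tau))$ depends. A mechanism is \emph{acyclic} if, in some ordering of the $d$ coordinates, each of its coordinates depends on $x_t$ only through earlier ones. We write $|\cdot|$ for the Euclidean norm and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$, where $q>0$ is fixed.

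\begin{assumption}[\textbf{Errors}]\label{a:err}
The errors $(\epsilon_t)_{t\in\mathbb Z}$ are i.i.d. The initial values $x_{1-L},\dots,x_0$ are independent of them and are bounded in $L^q$ uniformly in $T$.
\end{assumption}

\begin{assumption}[\textbf{Acyclicity}]\label{a:dag}
For every $\tau\in[0,1]$, the mechanism $f(\cdot\,;\theta(\tau))$ is acyclic.
\end{assumption}

\subsection{Stationary Approximation}

\begin{assumption}[\textbf{Locally Stationary Causality}]\label{a:ls}
The curve $\theta$ is continuous. For $\vartheta,\vartheta'$ on this curve, $f(0,\epsilon_t;\vartheta)\in L^q$ and
\begin{align*}
\|f(Z,\epsilon_t;\vartheta)-f(Z',\epsilon_t;\vartheta)\|_q&\le\sum_{j=0}^L\alpha_j(\vartheta)\|z_j-z_j'\|_q,\\
\|f(Z,\epsilon_t;\vartheta)-f(Z,\epsilon_t;\vartheta')\|_q&\le\chi\,|\vartheta-\vartheta'|\,\bigl(1+\max_j\|z_j\|_q\bigr),
\end{align*}
where $\chi<\infty$, $\alpha_j(\vartheta)\ge0$ and $\sum_j\alpha_j(\vartheta)<1$. Here $Z=(z_0,\dots,z_L)$ and $Z'$ are any arrays in $L^q$ whose lagged entries $(z_j,z_j')_{j\ge1}$ are independent of $\epsilon_t$.
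\end{assumption}

The two inequalities follow from Assumption~3 of QCHS, read for random arrays as in their proofs. For additive noise, ordinary Lipschitz bounds suffice.

\begin{proposition}[\textbf{Stationary Approximation}]\label{p:approx}
Let Assumptions~\ref{a:err}--\ref{a:ls} hold.
\begin{enumerate}
\item For each $\tau\in[0,1]$, the equation $\tx_t=f(\tX_t,\epsilon_t;\theta(\tau))$, $t\in\mathbb Z$, has a stationary solution $\tx_t=J_\tau(\epsilon_t,\epsilon_{t-1},\dots)\in L^q$. Here $\tX_t=(\tx_t,\tY_{t-1})=(\tx_t,\dots,\tx_{t-L})$.
\item $\sup_T\max_{l\le T}\|x_l\|_q<\infty$.
\item $\|x_l-\tx_l\|_q\to0$ whenever $l\le T$, $l\to\infty$ and $l/T\to\tau$.
\end{enumerate}
\end{proposition}

All three parts come from inequality~\eqref{eq:key} in the appendix. To average near a time $t\in\{1,\dots,T\}$, we use a kernel.

\begin{assumption}[\textbf{Localizing Kernel}]\label{a:ker}
The kernel $K\ge0$ is symmetric, Lipschitz on $[-1,1]$ and zero elsewhere, with integral $1$. As $T\to\infty$, the bandwidth satisfies $h\to0$ and $Th\to\infty$.
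\end{assumption}

With $K_h=K(\cdot/h)$, define
\[
s=\frac1{Th}\sum_{l=1}^TK_h(\tau_l-\tau_t),\qquad w_l=\frac{K_h(\tau_l-\tau_t)}{Ths}.
\]
For large $T$, at least one half of the kernel window lies in the sample, so the Riemann sum $s$ belongs to $[1/3,2]$. The weights $w_l$ thus sum to one, vanish for $|\tau_l-\tau_t|>h$, and satisfy $\max_lw_l\to0$.

\begin{proposition}[\textbf{Law of Large Numbers}]\label{p:lln}
Let Assumptions~\ref{a:err}--\ref{a:ker} hold and $t/T\to\tau\in[0,1]$. If $\varphi$ is continuous and $|\varphi(z)|\le C(1+|z|^q)$, then $\sum_lw_l\varphi(X_l)\to\E\varphi(\tX_0)$ in $L^1$.
\end{proposition}

\subsection{The DYNAMO Estimator}

The criterion of QCHS has the form
\[
\cL_t(\vartheta)=\frac1{Th}\sum_{l=1}^TK_h(\tau_l-\tau_t)\,\ell(X_l;\vartheta)+P_T(\vartheta)+\frac{\rho_T}2H(\vartheta)^2+\beta_TH(\vartheta).
\]
Here $P_T$ is a sparsity penalty, and $H\ge0$ is a continuous function that vanishes only at acyclic parameters, such as the trace exponential of \citet{zheng}. Put $\Theta_0=\{\vartheta\in\Theta:H(\vartheta)=0\}$. We allow any estimator $\widehat\theta(\tau_t)\in\Theta$ with
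\begin{equation}\label{eq:est}
\cL_t(\widehat\theta(\tau_t))\le\inf_\Theta\cL_t+o_P(1).
\end{equation}

\begin{assumption}[\textbf{Loss and Penalties}]\label{a:loss}
The set $\Theta$ is compact and the curve $\theta$ lies in $\Theta_0$. The loss is jointly continuous, with $|\ell(z;\vartheta)|\le C(1+|z|^q)$. Moreover, $\sup_\Theta|P_T|\to0$, $\rho_T\to\infty$ and $\beta_T\ge0$.
\end{assumption}

Unpenalized minimization over acyclic parameters is the case $P_T=0$, $\Theta=\Theta_0$. Define the stationary risk and its set of minimizers by
\[
R_\tau(\vartheta)=\E\,\ell(\tX_0;\vartheta),\qquad M_\tau=\operatorname*{argmin}_{\vartheta\in\Theta_0}R_\tau(\vartheta).
\]
Dominated convergence makes $R_\tau$ continuous, so $M_\tau$ is nonempty and compact.

We single out two least squares settings. In both, $q\ge2$, $\sigma>0$, and for $z=(x,y)$,
\[
f(z,\epsilon;\vartheta)=g(z;\vartheta)+\epsilon,\qquad \ell(z;\vartheta)=|x-g(z;\vartheta)|^2 .
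\]

\textbf{Linear setting.} Here $\vartheta=(W,A)$ and $g(z;\vartheta)=W^\top x+A^\top y$. The errors have any law with mean zero and covariance $\sigma^2I$.

\textbf{Nonlinear setting.} Here $g$ is jointly continuous with $|g(z;\vartheta)|\le C(1+|z|)$, which covers neural networks with Lipschitz activations. The errors are $N(0,\sigma^2I)$.

\subsection{Theoretical Analysis}

The stationary least squares problem is settled by the following proposition.

\begin{proposition}[\textbf{Least Squares}]\label{p:ls}
Let Assumptions~\ref{a:err}--\ref{a:ls} hold in either setting, and write $g=g(\cdot\,;\theta(\tau))$. Let $g'$ be a continuous acyclic map of at most linear growth, required to be linear in the linear setting. Then $\E|\tx_0-g'(\tX_0)|^2\ge d\sigma^2$, with equality if and only if $g'=g$.
\end{proposition}

\begin{theorem}[\textbf{Identifiability}]\label{thm:id}
Suppose that two models satisfying Assumptions~\ref{a:err}--\ref{a:ls} give $(x_1,\dots,x_T)$ the same law for all large $T$. Then at every $\tau\in[0,1]$ their stationary approximations have the same law. Hence the time-varying graph is identifiable in every class of mechanisms and error laws whose stationary graphs are identifiable. The linear setting and the nonlinear setting are two such classes.
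\end{theorem}

\begin{theorem}[\textbf{Consistency}]\label{thm:cons}
Let Assumptions~\ref{a:err}--\ref{a:loss} hold and $t/T\to\tau\in[0,1]$. Then
\begin{equation}\label{eq:main}
\operatorname{dist}\bigl(\widehat\theta(\tau_t),M_\tau\bigr)\overset{p}{\to}0.
\end{equation}
In particular:
\begin{enumerate}
\item For any model and loss with $M_\tau=\{\theta(\tau)\}$, we have $\widehat\theta(\tau_t)-\theta(\tau_t)\overset{p}{\to}0$.
\item In the linear setting, $M_\tau=\{\theta(\tau)\}$ always holds.
\item In the nonlinear setting, $g(\cdot\,;\widehat\theta(\tau_t))-g(\cdot\,;\theta(\tau_t))\overset{p}{\to}0$ uniformly on compact sets. Also $M_\tau=\{\theta(\tau)\}$, unless another parameter in $\Theta_0$ represents the same function.
\end{enumerate}
\end{theorem}

The exception in part 3 is unavoidable, since permuting the hidden units of a network does not change the function it computes. Other classes, such as non-Gaussian or post-nonlinear models, fall under part 1 with a suitable loss. Indeed, if the negative log transition density satisfies Assumption~\ref{a:loss}, its excess risk is an expected Kullback--Leibler divergence. Then $M_\tau$ consists of the parameters in $\Theta_0$ that give the true transition law almost surely.

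{\it Comparison with the original hypotheses:} We have written out the conditions that QCHS use without listing them. Their Proposition~1 needs identically distributed errors and finite moments. Their proof of Proposition~2 takes $\theta$ to be Lipschitz and the start of the series to be nearly stationary. Their uniform convergence lemma needs a bounded parameter space and a loss that is Lipschitz with polynomial growth. Their consistency proof treats the unpenalized loss, so vanishing penalties are an extension. Finally, that proof presupposes that the stationary loss identifies the true parameter. The condition $M_\tau=\{\theta(\tau)\}$ is the form this takes in the theory of \citet{drw}, which they invoke. We do not use their smoothness assumption, the condition $Th^7\to0$, or Lipschitz continuity of $\theta$ or $\ell$.

\section{Conclusion}

Consistency of DYNAMO needs only a contracting mechanism, a continuous parameter curve and a loss that identifies the stationary model. For least squares, the last requirement holds in linear models with equal error variances, and in nonlinear models whose errors are also Gaussian. Section~\ref{sec:examples} shows that neither restriction can simply be deleted.

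The argument has limitations. Like the original theorem, it concerns global minimizers and does not address whether a numerical algorithm finds them. It gives neither a rate nor convergence of the supremum of the error over time. For such results under further assumptions, see \citet{drw} and \citet{bdw}.

\appendix
\section{Technical Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{p:approx}}

Let $r=\min(q,1)$ and $[\xi]=\|\xi\|_q^r$, so that $[\xi-\xi']$ is a complete metric on $L^q$. For an array, put $[Z]=\max_j[z_j]$. Given $\tau$, let $a=(\sum_j\alpha_j(\theta(\tau)))^r<1$ and $\delta(u)=(\chi|\theta(u)-\theta(\tau)|)^r$. Then $\delta(u)\to\delta(\tau)=0$ as $u\to\tau$. Assumption~\ref{a:ls} and the triangle inequality give
\begin{equation}\label{eq:key}
\bigl[f(Z,\epsilon_t;\theta(u))-f(Z',\epsilon_t;\theta(\tau))\bigr]\le a[Z-Z']+\delta(u)(1+[Z]).
\end{equation}
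Taking $Z'=0$ shows that $f$ sends these arrays into $L^q$.

\textbf{Proof of (1).} The sequences $v_t=J(\epsilon_t,\epsilon_{t-1},\dots)$ with $J$ measurable and $v_0\in L^q$ form a complete space under $[v_0-v_0']$. By \eqref{eq:key} with $u=\tau$, the map
\[
(v_t)_t\mapsto\bigl(f(v_t,\dots,v_{t-L},\epsilon_t;\theta(\tau))\bigr)_t
\]
is a contraction of this space. Take $\tx$ to be its fixed point.

\textbf{Proof of (2).} By acyclicity, $x_l$ is obtained from $0$ by $d$ iterations of the map $x\mapsto f(x,Y_{l-1},\epsilon_l;\theta(\tau_l))$. Hence $x_l\in L^q$ by induction on $l$, and $B_T=\max_{1-L\le l\le T}[x_l]$ is finite. Suppose $B_T\to\infty$ along a subsequence. The maximum is then eventually attained at some $l\ge1$, and along a further subsequence $l/T$ has a limit $\tau$. Apply \eqref{eq:key} for this $\tau$ to $X_l$ and $\tX_l$, with $u=\tau_l$:
\[
B_T-[\tx_0]\le[x_l-\tx_l]\le a(B_T+[\tx_0])+o(1)(1+B_T).
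\]
Dividing by $B_T$ gives $1\le a$ in the limit, a contradiction.

\textbf{Proof of (3).} Let
\[
D=\lim_{n\to\infty}\ \sup\bigl\{[x_l-\tx_l]:\ n\le l\le T,\ |l/T-\tau|\le1/n\bigr\},
\]
where the supremum is over both $l$ and $T$. By (2), $D<\infty$. By (2) and \eqref{eq:key}, as $l\to\infty$ and $l/T\to\tau$,
\[
[x_l-\tx_l]\le a\max_{0\le j\le L}[x_{l-j}-\tx_{l-j}]+o(1).
\]
Since also $l-j\to\infty$ and $(l-j)/T\to\tau$, taking upper limits gives $D\le aD$. Thus $D=0$. \qed

\subsection{Proof of Proposition~\ref{p:lln}}

Let $l\to\infty$ and $l/T\to\tau$. Then $X_l-\tX_l\to0$ in $L^q$, while the law of $\tX_l$ is fixed. So $\varphi(X_l)-\varphi(\tX_l)\to0$ in probability. The convergence holds in $L^1$, because the difference is dominated by a constant times $1+|\tX_l|^q+|X_l-\tX_l|^q$, which is uniformly integrable along any such sequence. By Proposition~\ref{p:approx}(2), these $L^1$ norms are also bounded over all $l$ and $T$. The weights are supported where $l/T=\tau+o(1)$, and any fixed number of initial indices has total weight $o(1)$. Therefore
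\[
\sum_lw_l\,\E|\varphi(X_l)-\varphi(\tX_l)|\to0 .
\]

Bounded functions of finitely many coordinates are dense in $L^1$ of a product measure. Given $\eta>0$, we can thus choose a bounded $\psi_l=\psi(\epsilon_l,\dots,\epsilon_{l-m})$ with $\E|\varphi(\tX_l)-\psi_l|\le\eta$. Since $\psi_l$ and $\psi_k$ are independent for $|l-k|>m$,
\[
\operatorname{Var}\Bigl(\sum_lw_l\psi_l\Bigr)\le(2m+1)\operatorname{Var}(\psi_0)\max_lw_l\to0.
\]
Hence $\limsup\E|\sum_lw_l\varphi(X_l)-\E\varphi(\tX_0)|\le2\eta$, and $\eta$ is arbitrary. \qed

\subsection{Proof of Proposition~\ref{p:ls}}

\textbf{Step 1: the inequality.} Fix the past $y$, let $\xi$ solve $\xi=g(\xi,y)+\epsilon_0$, and put
\[
\Delta(y)=\E|\xi-g'(\xi,y)|^2-d\sigma^2 .
\]
Since $\epsilon_0$ is independent of $\tY_{-1}$, we have $\E|\tx_0-g'(\tX_0)|^2-d\sigma^2=\E\Delta(\tY_{-1})$. In the linear setting, $\Delta(y)$ depends only on the first two moments of $\epsilon_0$. In both settings we may therefore compute $\Delta(y)$ with Gaussian errors. Multiplying conditional densities along the causal order shows that $\xi$ then has density
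\[
p(x)=(2\pi\sigma^2)^{-d/2}\exp\bigl(-|x-g(x,y)|^2/2\sigma^2\bigr).
\]
As $g'$ is also acyclic, the same formula with $g'$ defines a probability density $p'$. Gibbs' inequality gives
\[
\Delta(y)=2\sigma^2\int p\log(p/p')\ge0,
\]
with equality only if the continuous densities $p$ and $p'$ coincide.

\textbf{Step 2: equality for a fixed past.} Suppose $\Delta(y)=0$, and drop $y$ from the notation. Then $|x-g(x)|^2=|x-g'(x)|^2$ for all $x\in\R^d$. Number the coordinates in a causal order of $g$. If $g\ne g'$, let $i$ be the largest index with $g_i\not\equiv g_i'$. The terms after $i$ cancel, leaving
\[
\sum_{j<i}(x^{[j]}-g_j)^2+(x^{[i]}-g_i)^2-(x^{[i]}-g_i')^2=\sum_{j<i}(x^{[j]}-g_j')^2\ge0 .
\]
None of $g_1,\dots,g_i,g_i'$ depends on $x^{[i]}$. The left side is therefore affine in $x^{[i]}$, with slope $2(g_i'-g_i)$. A nonnegative affine function on $\R$ has slope zero, so $g_i\equiv g_i'$, a contradiction. Thus $g(\cdot,y)=g'(\cdot,y)$.

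\textbf{Step 3: equality for every past.} If $\E\Delta(\tY_{-1})=0$, Step 2 gives $g(\cdot,\tY_{-1})=g'(\cdot,\tY_{-1})$ almost surely. In the nonlinear setting, each $\tx_t$ has a positive density given its past. So $\tY_{-1}$ has full support, and $g=g'$ by continuity.

In the linear setting we obtain $W=W'$ and $(A-A')^\top\tY_{-1}=0$ almost surely. Given its past, $\tx_t$ has the nonsingular covariance $\sigma^2(I-W^\top)^{-1}(I-W)^{-1}$. A nonzero linear form in $\tY_{-1}$ therefore has positive variance, as one sees by conditioning on the past of the most recent vector it involves. Hence $A=A'$.

Conversely, $g'=g$ gives the value $\E|\epsilon_0|^2=d\sigma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:id}}

Choose $l\le T$ with $l\to\infty$ and $l/T\to\tau$. For every $k$, Proposition~\ref{p:approx}(3) shows that $(x_{l-k},\dots,x_l)$ converges in law to $(\tx_{-k},\dots,\tx_0)$. The laws of the data thus determine the law of $\tx$.

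Now let $(g,\sigma)$ and $(g',\sigma')$ belong to the same least squares setting and have the same stationary law. Proposition~\ref{p:ls} gives $d\sigma'^2=\E|\tx_0-g'(\tX_0)|^2\ge d\sigma^2$. By symmetry equality holds, so $g=g'$ and the graphs agree. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}

The penalty $P_T$ can be absorbed into the $o_P(1)$ term of \eqref{eq:est}, so assume $P_T=0$. Fix $\vartheta_*\in M_\tau$ and $\eta>0$. Put $R_*=R_\tau(\vartheta_*)$ and $F=\{\vartheta\in\Theta:\operatorname{dist}(\vartheta,M_\tau)\ge\eta\}$, which we may take to be nonempty.

Each $\vartheta\in F$ has $H(\vartheta)>0$ or $R_\tau(\vartheta)>R_*$. So there is $c\ge0$ with $R_\tau(\vartheta)+cH(\vartheta)^2>R_*$. For a closed ball $U$ of $\Theta$ centered at $\vartheta$, the function
\[
\varphi(z)=\min_{\vartheta'\in U}\bigl\{\ell(z;\vartheta')+cH(\vartheta')^2\bigr\}
\]
is continuous and has the growth required in Proposition~\ref{p:lln}. By dominated convergence, $\E\varphi(\tX_0)>R_*$ if the radius of $U$ is positive and small enough. Finitely many such balls cover the compact set $F$. Call their functions $\varphi_1,\dots,\varphi_N$.

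For large $T$, the number $\rho_T/(2s)$ exceeds all $N$ constants $c$. Proposition~\ref{p:lln} then yields
\[
s^{-1}\Bigl(\inf_F\cL_t-\cL_t(\vartheta_*)\Bigr)\ge\min_{k\le N}\sum_lw_l\bigl\{\varphi_k(X_l)-\ell(X_l;\vartheta_*)\bigr\}\overset{p}{\to}\min_{k\le N}\E\varphi_k(\tX_0)-R_*>0 .
\]
Together with \eqref{eq:est} and $s\ge1/3$, this gives $\mathbb P(\widehat\theta(\tau_t)\in F)\to0$, which is \eqref{eq:main}.

Part 1 follows because $\theta(\tau_t)\to\theta(\tau)$. In the least squares settings, Proposition~\ref{p:ls} says that
\[
M_\tau=\{\vartheta\in\Theta_0:\ g(\cdot\,;\vartheta)=g(\cdot\,;\theta(\tau))\}.
\]
A linear map determines its coefficients, which proves part 2. Part 3 follows from this description of $M_\tau$, from \eqref{eq:main}, and from the uniform continuity of $g$ on $S\times\Theta$ for each compact set $S$. \qed

\end{document}
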